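# A Short Proof of the Impossibility Theorem for Private Set Union

Claude

*Autonomous unpublished manuscript*

## Abstract

A private set union mechanism receives a bag of at most $k$ items from each user and releases part of the union of the bags. Dick, Kaplan, Kulesza, Stemmer, Sun and Suresh proved that, when $\delta=O_\varepsilon(1/k^2)$, every $(\varepsilon,\delta)$-differentially private mechanism attains only an $O\big((1+\frac{\ln k}{\varepsilon})/k\big)$ fraction of the optimal utility on some dataset. They also proved a bound of $\tilde O_n(k^{-1/4})$ for datasets whose optimal utility is proportional to the number of items. Their two proofs use a recursion over towers of nested bags and robust fingerprinting codes.

We obtain both statements from one short lemma that uses only group privacy. The bounds improve to $12/(k-1)$ and $O_\varepsilon(1/k)$. The formal version of their second bound permits larger $\delta$, and we cover that range with a variance calculation that needs no fingerprinting code.

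## 1 Introduction

Suppose that each user holds a set of items, such as the words they have typed, and we wish to publish as many of these items as privacy allows. With one item per user, a single mechanism is optimal on all datasets [Cohen et al., 2021, Desfontaines et al., 2022]. Dick et al. [2025] showed that with $k$ items per user, every mechanism loses a factor of almost $k$ on some dataset. This paper gives a simpler proof of their theorem.

We first fix the setting. A *dataset* is a finite multiset of *bags*, one per user, each a subset of a universe $\mathcal X$ with at most $k$ items. Two datasets are *neighbors* if one is obtained by adding a user to the other. The *count* $\mathrm c(x)$ is the number of bags containing $x$. Throughout, $\varepsilon>0$ and $0<\delta<1$.

**Definition 1.1** (Private set union). *The class $\mathrm{UNION}_k(\varepsilon,\delta)$ consists of the randomized mechanisms $M$ that always output a subset of the union of the input bags and are $(\varepsilon,\delta)$-differentially private [Dwork et al., 2006]. The latter means that for all neighbors $D,D'$ and all events $\mathcal S$,*
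$$\Pr[M(D)\in\mathcal S]\le e^\varepsilon\Pr[M(D')\in\mathcal S]+\delta .$$

The largest probability with which such a mechanism can report an item of count $c$ is $\pi(c)$ [Cohen et al., 2021, Desfontaines et al., 2022]. Here $\pi$ is the nondecreasing sequence given by
$$\pi(0)=0,\qquad \pi(c+1)=\min\big\{e^\varepsilon\pi(c)+\delta,\ \ 1-e^{-\varepsilon}(1-\pi(c)-\delta),\ \ 1\big\}.\tag{1}$$
Hence $\mathbb E|M(D)|\le\Pi(D):=\sum_x\pi(\mathrm c(x))$.

**Definition 1.2** (Utility ratio [Dick et al., 2025]). *The ratio of $M$ on a dataset $D$ with nonempty union is $\mathbb E|M(D)|/\Pi(D)$. The utility ratio $u_k(M)$ is the infimum of this quantity over all such $D$.*

### 1.1 Main results

The impossibility theorem of Dick et al. [2025, Theorem 1.1] has two parts, made formal in their Theorems 2.2 and 2.3. The first states that $u_k(M)\le\frac{12}{k-1}\big(1+\frac{\ln k}{\varepsilon}\big)$ whenever
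$$k\ge4\qquad\text{and}\qquad\delta\le\frac{1}{k^2e^{\varepsilon/2}}\cdot\frac{e^\varepsilon-1}{e^\varepsilon+1}.\tag{2}$$
The second gives a ratio of $\tilde O_n(k^{-1/4})$ on "easy" datasets, where $\Pi(D)$ is a constant fraction of the number of items. We prove both parts in a stronger form.

**Theorem 1.1** (Impossibility results). *Assume (2). Every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ satisfies*
$$u_k(M)\le\frac{12}{k-1}.\qquad\text{(Theorem 2.3)}$$
*Moreover, there is a dataset $D$ on at most $k$ items with*
$$\Pi(D)\ge\frac{k-1}{4}\qquad\text{and}\qquad\mathbb E|M(D)|\le6e^{2\varepsilon}.\qquad\text{(Theorem 2.4)}$$

Both statements come from Lemma 2.1, and their proofs are complete by the end of Section 2.1. The formal version of the second part in Dick et al. [2025, Theorem 2.3] allows $\delta$ to be much larger than in (2). Section 2.2 proves that version over its whole range (Theorem 2.6).

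**A note about the universe.** Like Dick et al. [2025], we regard $\mathcal X$ as large. Our datasets use at most $k$ items, except that Theorem 2.3 may use up to $ke^{\varepsilon/2}$ items when $\varepsilon>\ln16$. Appendix A shows that it too uses at most $k$ items whenever their tower construction applies. It also shows that neither their bound nor ours can hold for all $\varepsilon$ on a fixed finite universe.

### 1.2 Related work

Private set union goes back to Korolova et al. [2009] and Gopi et al. [2020]. The closest work to ours is Dick et al. [2025]. For their first bound, they draw a random chain of nested bags and classify outputs by their rank in the chain. They then iterate a contraction lemma along a separate sequence of deletions for each rank, and tune the bag sizes to control the resulting double sum. For their second bound, they reduce from estimating marginals and invoke the robust fingerprinting codes of Steinke and Ullman [2015].

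Our starting point is their two-user warm-up [Dick et al., 2025, Theorem 2.1], which plants one item inside a large bag and deletes either user. We keep those two comparisons and apply them to groups of users, as in packing arguments [Hardt and Talwar, 2010]. The change is that we plant a large random bag, which contains a given set of $s$ items with probability exponentially small in $s$. Their contraction lemma also bounds the chance that a random bag contains a set, but uses only one item of that set. Using all of its items makes the tower unnecessary.

Section 2.2 follows the fingerprinting method of Bun et al. [2014]. The uniform prior is familiar from Dwork et al. [2015] and Bun et al. [2017], and bounding an expected score by a second moment appears in Steinke and Ullman [2017]. Peter et al. [2024] give a fingerprinting lemma that constrains the mechanism only on constant columns. We use none of these results, because our scores add up exactly to the size of the output.

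More recently, Harrison and Manurangsi [2026] ruled out an exactly optimal mechanism for multiple contributions under approximate Rényi privacy, in a range of parameters. Dick et al. [2026] proved lower bounds for a different objective, the missing mass.

## 2 Impossibility results

We use two elementary facts. Write
$$\delta_t=\delta\,(1+e^\varepsilon+\dots+e^{(t-1)\varepsilon})=\delta\,\frac{e^{t\varepsilon}-1}{e^\varepsilon-1}.$$
The first fact is group privacy. If $D'$ is obtained from $D$ by deleting $t$ users, then $t$ applications of Definition 1.1 give
$$\Pr[M(D)\in\mathcal S]\le e^{t\varepsilon}\Pr[M(D')\in\mathcal S]+\delta_t.\tag{3}$$
The second is
$$\pi(c)\ge\min\{\delta_c,\ 1/2\}.\tag{4}$$
Indeed, the first two entries of the minimum in (1) are increasing affine functions of $\pi(c)$. The first is steeper, and they cross at height $(e^\varepsilon+\delta)/(e^\varepsilon+1)\ge1/2$. So $\pi(c+1)\ge\min\{e^\varepsilon\pi(c)+\delta,\,1/2\}$, and (4) follows by induction.

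### 2.1 Bounds from Grid Datasets

We give every item count $t$ and then raise the items of a random bag $B$ to count $2t$. The mechanism can rarely report anything outside $B$, because those items have low count. It can also rarely report a large subset of $B$, because without the users holding $B$ it would have to guess every item of that subset.

**Lemma 2.1.** *Let $t\ge1$, $N\ge2$ and $1\le w\le k$ be integers, and put $q=e^{t\varepsilon}\delta_t$. For every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ there is a dataset $D$ on $Nw$ items with*
$$\Pi(D)\ge w\min\{q,1/2\}\qquad\text{and}\qquad\mathbb E|M(D)|\le\min\{q,1\}+\frac{q}{N-1}+2Nw\delta_t .$$

*Proof.* Arrange $Nw$ items in a grid with $N$ rows and $w$ columns. Let $D_0$ consist of $t$ copies of each row. Form a bag $B$ by choosing one item from each column, uniformly and independently, and let $D_B$ be $D_0$ together with $t$ copies of $B$. The $w$ items of $B$ have count $2t$, and $\delta_{2t}=q+\delta_t$. So (4) gives the bound on $\Pi(D_B)$ for every $B$.

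Let $S=M(D_B)$ and $T=M(D_0)$. It suffices to bound $\mathbb E|S|$ with $B$ random. Since $|B|=w$,
$$|S|\le|S\setminus B|+w\cdot\mathbf 1[S\not\subseteq B]+|S|\cdot\mathbf 1[S\subseteq B].\tag{5}$$

Deleting the $t$ copies of a row $R$ from $D_B$ leaves the items of $R\setminus B$ with no owner, so they cannot be reported. By (3), $S$ meets $R\setminus B$ with probability at most $\delta_t$. There are $(N-1)w$ items outside $B$ and $N$ rows, so the first two terms of (5) have expectations at most $(N-1)w\delta_t$ and $Nw\delta_t$.

The same deletions from $D_0$ give $\Pr[T\ne\emptyset]\le N\delta_t$. Now $T$ is independent of $B$, and a fixed set of at least $s$ items lies in $B$ with probability at most $N^{-s}$. Apply (3) to $D_B$ and $D_0$ for each fixed $B$, and then average over $B$. For every $s\ge1$ this gives
$$\Pr[S\subseteq B,\ |S|\ge s]\le e^{t\varepsilon}\cdot N\delta_t\cdot N^{-s}+\delta_t=qN^{1-s}+\delta_t .$$
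The expectation of the last term of (5) is the sum of these probabilities over $s=1,\dots,w$. The probability for $s=1$ is also at most $1$, so the sum is at most $\min\{q,1\}+q/(N-1)+w\delta_t$. Adding the three bounds proves the lemma. $\square$

The rest of this subsection only chooses $t$ and $N$. We always take $w=\lfloor k/2\rfloor$. The smallest grid, which has three users, already works when $\varepsilon$ is large.

**Corollary 2.2** (Warm-up). *Let $k\ge2$ and $e^\varepsilon\delta\le1/2$. Every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ has ratio at most $6/k+4e^{-\varepsilon}$ on some dataset with at most $k$ items.*

*Proof.* Take $t=1$ and $N=2$, so that $q=e^\varepsilon\delta$. The ratio is at most $(2q+4w\delta)/(wq)=2/w+4e^{-\varepsilon}$, and $w\ge k/3$. $\square$

For general $\varepsilon$, we make the groups just large enough that $e^{t\varepsilon}\ge w$.

**Theorem 2.3.** *Assume (2). For every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ there is a dataset $D$ with*
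$$\frac{\mathbb E|M(D)|}{\Pi(D)}\le\frac{12}{k-1}.$$

*Proof.* Take $t=\lceil(\ln w)/\varepsilon\rceil\ge1$, so that $w\le e^{t\varepsilon}\le we^\varepsilon$. By (2) and $w\le k/2$,
$$w\delta_t\le\frac{w^2e^\varepsilon\delta}{e^\varepsilon-1}\le\frac{e^{-\varepsilon/2}}{4},\qquad\text{and so}\qquad w\delta_t\le q\le e^\varepsilon w\delta_t\le\frac{e^{\varepsilon/2}}4 .$$
Apply Lemma 2.1 with $N=1+\lceil q\rceil$. Note that $N\le\max\{2,3q\}\le2e^{\varepsilon/2}$.

If $q\le1/2$, then $N=2$, so $\mathbb E|M(D)|\le2q+4w\delta_t\le6q$, while $\Pi(D)\ge wq$.

If $q>1/2$, then each of the three terms in the lemma is at most $1$, so $\mathbb E|M(D)|\le3$, while $\Pi(D)\ge w/2$.

In both cases the ratio is at most $6/w\le12/(k-1)$. $\square$

To obtain an easy dataset, we enlarge the groups until $q$ reaches $1/2$.

**Theorem 2.4.** *Assume (2). For every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ there is a dataset $D$ on at most $k$ items with $\Pi(D)\ge(k-1)/4$ and $\mathbb E|M(D)|\le6e^{2\varepsilon}$.*

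*Proof.* Take $N=2$ and the least $t\ge1$ for which $q\ge1/2$. If $t=1$ then $q\le e^\varepsilon$. If $t>1$ then $\delta_t\le2e^\varepsilon\delta_{t-1}$ and $e^{(t-1)\varepsilon}\delta_{t-1}<1/2$. Either way, $q\le e^{2\varepsilon}$.

By (2) we have $1/2\le q\le e^{2t\varepsilon}/k^2$. Thus $e^{t\varepsilon}\ge w$, which means $w\delta_t\le q$. Lemma 2.1 now gives $\Pi(D)\ge w/2$ and $\mathbb E|M(D)|\le6q$. $\square$

This completes the proof of Theorem 1.1.

### 2.2 Bounds for Larger $\delta$

We now drop assumption (2). Let $H_n=1+\frac12+\dots+\frac1n$.

**Lemma 2.5.** *Suppose $\pi(\lceil n/2\rceil)=1$. For every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ there is a dataset $D$ with $n$ users and at most $k$ items such that*
$$\Pi(D)\ge\frac k2\qquad\text{and}\qquad\frac{\mathbb E|M(D)|}{\Pi(D)}\le4n\Big(e^\varepsilon\sqrt{H_n/k}+\delta\Big).$$

*Proof.* Independently for each of $k$ items $x$, draw $\mathrm c(x)$ uniformly from $\{0,\dots,n\}$ and give $x$ to a uniformly random set of $\mathrm c(x)$ of the $n$ users. Call the bags $B_1,\dots,B_n$ and the dataset $D$, and let $S=M(D)$. Define the scores
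$$Z_{ix}=\begin{cases}\dfrac{n+1}{\mathrm c(x)}-1&\text{if }x\in B_i,\\[2mm]-1&\text{otherwise.}\end{cases}$$
Every item $x$ in the union has $\sum_iZ_{ix}=1$. Therefore
$$|S|=\sum_{i=1}^n\sum_{x\in S}Z_{ix}.\tag{6}$$

Fix $i$ and condition on the other bags. If $j$ of them contain $x$, then the odds that $x\in B_i$ are $\binom n{j+1}^{-1}:\binom nj^{-1}$. So $x\in B_i$ with probability $(j+1)/(n+1)$, which is Laplace's rule of succession. It follows that, given the other bags, the $Z_{ix}$ have mean zero and are independent over $x$. Unconditionally,
$$\mathbb E Z_{ix}^2=\mathbb E(Z_{ix}+1)^2-1=\sum_{c=1}^n\frac{c}{n(n+1)}\cdot\frac{(n+1)^2}{c^2}-1=\frac{n+1}{n}H_n-1\le H_n .$$
Let $T$ be the output of $M$ on $D$ with user $i$ deleted. Given the other bags, $T$ is independent of $B_i$. The cross terms therefore vanish in
$$\mathbb E\Big(\sum_{x\in T}Z_{ix}\Big)^2=\mathbb E\sum_{x\in T}Z_{ix}^2\le kH_n .$$

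For fixed bags, the function $f(U)=\max\{0,\sum_{x\in U}Z_{ix}\}$ takes values in $[0,L]$, where $L=\sum_x(Z_{ix}+1)$. Apply Definition 1.1 to the events $\{f>y\}$, integrate over $0\le y\le L$, and average over the bags. Using $\mathbb EL=k$ and Cauchy–Schwarz, we get
$$\mathbb E\sum_{x\in S}Z_{ix}\le\mathbb Ef(S)\le e^\varepsilon\,\mathbb Ef(T)+\delta k\le e^\varepsilon\sqrt{kH_n}+\delta k .$$
By (6), $\mathbb E|S|\le n(e^\varepsilon\sqrt{kH_n}+\delta k)$.

Finally, each item independently has $\mathrm c(x)\ge n/2$ with probability at least $1/2$. So $\Pi(D)\ge k/2$ with probability at least $1/2$. Conditioning on this event at most doubles $\mathbb E|S|$, and hence some dataset in the event has the stated ratio. $\square$

The next theorem contains Theorem 2.3 of Dick et al. [2025]. Their lower bound on $n$ implies ours, and we do not need their assumption $\varepsilon\ge1/n$. The last sentence of the theorem recovers the easy datasets that their proof produces for $\varepsilon=O(1)$.

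**Theorem 2.6.** *Let $k\ge2$, $\pi(\lceil n/2\rceil)=1$ and $\delta<1/(40e^\varepsilon n^{1/2}k^{1/4})$, and put*
$$\rho=\left(\frac{n^2\ln(nk)}{k}\right)^{1/4}.$$
*Every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ has ratio at most $10\rho$ on some dataset with at most $k$ items. It also has ratio at most $7e^\varepsilon\rho$ on some such dataset with $n$ users and $\Pi(D)\ge k/2$.*

*Proof.* Since $\pi(1)=\delta<1$, we have $n\ge3$ and $\ln(nk)\ge1$. Hence $H_n\le2\ln(nk)$, $n\delta\le\rho/40$ and $1/k\le\rho$. The dataset of Lemma 2.5 thus has ratio at most $6e^\varepsilon\rho^2+\rho/10$. No ratio exceeds $1$, so this gives the second claim. It also gives the first claim when $e^\varepsilon\rho\le1$. When $e^\varepsilon\rho>1$, Corollary 2.2 gives a ratio of at most $6/k+4e^{-\varepsilon}\le10\rho$. $\square$

## Appendix A: The Size of the Universe

The proofs above do not depend on this appendix.

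**When $k$ items suffice.** The proof of Theorem 2.3 uses $Nw\le ke^{\varepsilon/2}$ items, and only $2w\le k$ items when $q\le1$. Since $q\le e^{\varepsilon/2}/4$, this covers every $\varepsilon\le\ln16$.

It also covers every case in which the tower of Dick et al. [2025] applies. That tower has $k$ items and height $h=1+\lceil(2\ln k)/\varepsilon\rceil$, and its analysis requires $\pi(h)=\delta_h$. This requirement follows from (2) if $e^{\varepsilon/2}$ is replaced by $e^\varepsilon$, but not from (2) itself. Our $t$ satisfies $2t\le h$, so under the requirement we have $q\le\delta_{2t}\le\delta_h\le1$.

In these cases the order $1/k$ is optimal on a universe of $k$ items. The mechanism that picks one item $x$ uniformly and reports it with probability $\pi(\mathrm c(x))$ is private and has utility ratio exactly $1/k$.

**Why more items are sometimes needed.** On a fixed universe, a very large $\varepsilon$ permits a constant utility ratio.

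**Lemma A.1.** *If $\mathcal X$ is finite and $e^\varepsilon\delta\ge2^{|\mathcal X|}$, then some $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ has $u_k(M)\ge1/2$.*

*Proof.* With probability $\delta$, output a uniformly random subset of the union. Otherwise output the set $U(D)$ of items with count at least $2$. An item of count $1$ is reported with probability $\delta/2=\pi(1)/2$, and an item of larger count with probability at least $1/2$. So $u_k(M)\ge1/2$.

For privacy, let $D,D'$ be neighbors and let $\mathcal S$ be an event. If $U(D)\notin\mathcal S$, then $\Pr[M(D)\in\mathcal S]\le\delta$. If $U(D)\in\mathcal S$, then $e^\varepsilon\Pr[M(D')\in\mathcal S]\ge e^\varepsilon\delta\,2^{-|\mathcal X|}\ge1$, because $U(D)$ is contained in the union of $D'$. $\square$

Fix $k\ge26$ and a finite $\mathcal X$, take the largest $\delta$ allowed by (2), and let $\varepsilon\to\infty$. Then $e^\varepsilon\delta\to\infty$, so the lemma eventually applies, while $\frac{12}{k-1}\big(1+\frac{\ln k}\varepsilon\big)$ falls below $1/2$. Any proof of that bound over the whole range (2) must therefore let the number of items grow with $\varepsilon$, as the proof of Theorem 2.3 does.
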